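# Accessibility of the Category of Node-and-Choice Games

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper finds the regular cardinals $\lambda$ for which Streufert's category **NCG** of extensive-form games is $\lambda$-accessible. They are exactly the $\lambda\ge\aleph_2$, whatever the size of the continuum. The answer depends on how payoffs are specified. If utilities are transformed only by weakly increasing affine maps, the condition is $\lambda\ge\aleph_1$. If utility functions are replaced by total preorders, the condition is that $\mu^{\aleph_0}<\lambda$ for all $\mu<\lambda$. For the full subcategory of games with Borel utilities, $\lambda$-accessibility is equivalent to a reflection principle for Borel sets. Hence that subcategory is accessible if there is a strongly compact cardinal, it is not accessible if $V=L$, and its accessibility implies projective determinacy. The same results hold under no-absentmindedness and under perfect-information.

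## 1. Introduction

### 1.1. A question about size

Streufert 2020b (henceforth "SG") defines the category **NCG** of node-and-choice games. A game may have infinite plays, and its sets of nodes, choices, and players may have any cardinality. A morphism transforms these sets, and it transforms each player's utilities by a weakly increasing function.

A large game is often described through a system of smaller games, which supply more and more choices or longer and longer plays. When does such a system determine a game? And how large must the pieces be for all games and all morphisms to be recovered from them?

Accessibility makes these questions precise. Roughly, a category is $\lambda$-accessible if its $\lambda$-directed systems have colimits and it is freely generated under these colimits by a set of small objects. This paper asks for which $\lambda$ the category **NCG** is $\lambda$-accessible.

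### 1.2. Payoff styles

SG compares several styles of specifying nodes and choices. It also leaves two styles of specifying payoffs for future research. Its note 1 proposes admitting only affine transformations, as expected utility requires. Its note 5 proposes replacing utility functions by preference relations. The resulting categories are called **AffG** and **PrefG** here.

Further, work on infinite games usually assumes that preferences are continuous, or at least that utilities are Borel measurable. These assumptions define full subcategories $\mathbf{NCG}_c\subseteq\mathbf{NCG}_b\subseteq\mathbf{NCG}$.

### 1.3. Summary and motivation

Table 1.1 lists the answers. Three topics are discussed below, followed by earlier work.

| Category | Payoffs | $\lambda$-accessible iff | Theorem |
|---|---|---|---|
| **NCF** | none | $\lambda\ge\aleph_1$ | 3.5(a) |
| **AffG** | utilities, affine maps | $\lambda\ge\aleph_1$ | 3.5(a) |
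| **NCG** | utilities, monotone maps | $\lambda\ge\aleph_2$ | 3.4 |
| **PrefG** | total preorders | $(\forall\mu<\lambda)\ \mu^{\aleph_0}<\lambda$ | 3.5(b) |
| $\mathbf{NCG}_c$ | utilities with continuous preferences | $\lambda\ge\aleph_2$ | 4.1 |
| $\mathbf{NCG}_b$ | Borel utilities | Borel reflection at $\lambda$ | 4.2 |

*Table 1.1. Here $\lambda$ is an infinite regular cardinal. Each equivalence is proved in ZFC.*

*Ordinal utility.* A countable tree can have a continuum of plays, and SG allows arbitrary utility functions on them. So one might expect the continuum to appear in the answer for **NCG**. It does not, because of Proposition 3.3. In an $\aleph_1$-directed system, a player's ranking of the plays of a small form eventually stops changing, however many plays there are.

*Comparing payoff styles.* **AffG**, **NCG**, and **PrefG** have three different answers. Hence no two are equivalent as categories, by any functor (Corollary 3.6). This contrasts with SG's equivalences between styles of specifying nodes.

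*Borel utility.* $\mathbf{NCG}_b$ lies between two $\aleph_2$-accessible categories. Yet its own accessibility is independent of ZFC, provided a strongly compact cardinal is consistent. Some large-cardinal strength is necessary, because its accessibility implies projective determinacy (Corollary 4.4).

*Related literature.* Streufert 2018, 2020a, 2020b, and 2021 develop categories of preforms, forms, and games with general information sets. To my knowledge, their accessibility has not been studied. The category **Gm** of the last paper has different morphisms and is not treated here.

The closest results concern special perfect-information games. Hora 2025 shows that a category of combinatorial games is locally finitely presentable. Duzi, Szeptycki, and Tholen 2024 show that their categories of infinite win-or-lose games are complete and cocomplete. Their 2025 paper computes colimits of sequences, and its Proposition 4.5 shows how new infinite plays obstruct colimits of embeddings. These categories have no real-valued utilities, which are the source of the cardinal $\aleph_2$ here.

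Several ideas are borrowed. Lemma B.5 says that utility representability is decided by subsets of size at most $\aleph_1$. It is essentially known (Hajnal and Juhász 1980; Beardon et al. 2002), and a short proof is included. The independence result is modelled on the one for free abelian groups in Makkai and Paré 1989, Section 5.5. Proposition 4.3 uses standard set-theoretic methods. Its ladder example goes back to Stone 1963 and Pol 1978. Related reflection principles are derived from collapsed supercompact cardinals in Fleissner 1979, König 2004, and Todorcevic and Zoble 2008.

### 1.4. Organization

Section 2 gives definitions. Section 3 treats **NCG**, **AffG**, and **PrefG**. Section 4 treats full subcategories. Most proofs are in the appendices: Appendix A concerns forms, Appendix B games, Appendix C the subcategories, and Appendix D Borel reflection.

## 2. Preliminaries

### 2.1. Accessible categories

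Throughout, $\lambda$ is an infinite regular cardinal. A poset $D$ is *$\lambda$-directed* iff each subset of size less than $\lambda$ has an upper bound. A diagram over $D$ has objects $\Gamma_d$ and morphisms $g_{de}:\Gamma_d\to\Gamma_e$ for $d\le e$. The morphisms $g_d:\Gamma_d\to\Gamma$ into its colimit are called *legs*.

An object $\Gamma^\circ$ is *$\lambda$-presentable* iff $\mathrm{Hom}(\Gamma^\circ,-)$ preserves $\lambda$-directed colimits. This means that every morphism from $\Gamma^\circ$ into such a colimit factors through a leg, and that any two factorizations agree at some later index.

A category is *$\lambda$-accessible* iff it has $\lambda$-directed colimits, and it has a set of $\lambda$-presentable objects of which every object is a $\lambda$-directed colimit. It is *accessible* iff this holds for some $\lambda$ (Adámek and Rosický 1994, Chapter 2). These properties are invariant under equivalence of categories. In general, accessibility at one cardinal need not pass to every larger regular cardinal (Beke and Rosický 2012, Section 2).

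### 2.2. The category NCF

The following restates SG Sections 2.2–2.4. A *form* $\Phi$ has a set $I$ of players, a set $T$ of nodes, a set $C$ of choices, an *owner* function $o:C\to I$, and a set of *edges* $(t,c,t^\sharp)\in T\times C\times T$. Given such an edge, say that $c$ is *feasible* at $t$, and write $t\otimes c=t^\sharp$. The axioms are these.

- **[A1]** An edge is determined by $(t,c)$, and also by $t^\sharp$.
- **[A2]** There is at least one edge. There is a *root* $t^o$, at which no edge ends and from which every node is reached by a finite path.
- **[A3]** Each choice is feasible somewhere. Two choices that are feasible at a common node are feasible at exactly the same nodes.
- **[A4]** Two choices that are feasible at a common node have the same owner.

The nodes at which a given choice is feasible make up an *information set*. A node is a *decision node* iff some choice is feasible there, and otherwise it is *terminal*. The *stage* $k(t)$ is the length of the path from $t^o$ to $t$. A *play* is the node set of a maximal path from the root, and $\mathcal Z$ is the collection of plays.

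A *form morphism* $f:\Phi\to\Phi'$ consists of functions $I\to I'$, $T\to T'$, and $C\to C'$ which preserve edges and owners. All three functions are written $f$. This defines **NCF**. A morphism need not preserve the root. It does send decision nodes to decision nodes, and
$$k'(f(t))=k(t)+k'(f(t^o)).\tag{1}$$

A play is *end-preserved* by $f$ iff it is infinite or its last node is sent to a terminal node. Let $\mathcal Z^f$ be the collection of these plays. For $Z\in\mathcal Z^f$, let $f_*Z$ be the unique target play that includes $f(Z)$. It consists of $f(Z)$ and the predecessors of $f(t^o)$ (SG Proposition 2.2). Since morphisms preserve decision nodes,
$$\mathcal Z^{gf}=\{Z\in\mathcal Z^f\mid f_*Z\in\mathcal Z^g\}\quad\text{and}\quad(gf)_*=g_*f_*\text{ on }\mathcal Z^{gf}.\tag{2}$$

### 2.3. The categories NCG, AffG, and PrefG

A *preference game* is a form together with a total preorder $\precsim_i$ on $\mathcal Z$ for each $i\in I$. A **PrefG** morphism is a form morphism $f$ such that
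$$(\forall i\in I)(\forall Z^1,Z^2\in\mathcal Z^f)\qquad Z^1\precsim_iZ^2\ \Rightarrow\ f_*Z^1\precsim'_{f(i)}f_*Z^2.\tag{3}$$
These morphisms compose by (2).

A *game* is a form together with a *utility function* $U_i:\mathcal Z\to\mathbb R$ for each $i\in I$. (SG takes the codomain of $U_i$ to be its range.) An **NCG** morphism is a form morphism $f$ together with weakly increasing functions $\beta_i$ on $U_i(\mathcal Z^f)$ such that
$$\beta_i(U_i(Z))=U'_{f(i)}(f_*Z)\qquad(i\in I,\ Z\in\mathcal Z^f).$$
The $\beta_i$ are determined by $f$. They exist iff (3) holds for the preferences that the utilities represent. Hence the evident functor $\mathbf{NCG}\to\mathbf{PrefG}$ is full and faithful, and a game morphism will be identified with its form morphism.

**AffG** has the same objects as **NCG**. Its morphisms are those for which each $\beta_i$ is the restriction of a map $u\mapsto au+b$ with $a\ge0$.

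Two small games recur. Each has one player, one decision node, and two choices. In $\Delta_{00}$ both plays have utility 0. In $\Delta_{01}$ the utilities are 0 and 1.

### 2.4. Parts

A form, game, or preference game is *$\lambda$-small* iff $|I|+|T|<\lambda$. It then has fewer than $\lambda$ choices and edges, but it may have $\lambda$ or more plays.

A *part* of a form is given by sets $I_0\subseteq I$ and $T_0\subseteq T$ with the following properties.

1. $T_0$ contains the root and the predecessors of each of its nodes.
2. Each decision node in $T_0$ has an immediate successor in $T_0$.
3. If $c$ labels an edge within $T_0$, then $o(c)\in I_0$, and $t\otimes c\in T_0$ for every $t\in T_0$ at which $c$ is feasible.

With the edges within $T_0$ and their labels, a part is itself a form. In particular, property 3 gives [A3]. By properties 1 and 2, its plays are exactly the original plays that are included in $T_0$. A part of a game or preference game carries the restricted payoffs, and its inclusion is a morphism.

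**Proposition 2.1.** *Let $\lambda$ be uncountable, and let $\Gamma$ be an object of **NCF**, **AffG**, **NCG**, or **PrefG**.*

*(a) Any set of fewer than $\lambda$ nodes and players lies in a $\lambda$-small part.*

*(b) If a family of parts is $\aleph_1$-directed by inclusion and covers $I$ and $T$, then $\Gamma$ is its colimit.*

*In particular, $\Gamma$ is the $\lambda$-directed colimit of its $\lambda$-small parts.* (Proof B.1.)

## 3. The Accessibility of NCG

### 3.1. Two chains without colimits

**Proposition 3.1.** *(a) None of the categories in Table 1.1 is $\aleph_0$-accessible.*

*(b) Let $\mathbf K$ be a full subcategory of **NCG** containing every one-player game with one decision node. Then some $\omega_1$-chain has no colimit in $\mathbf K$. Hence $\mathbf K$ is not $\aleph_1$-accessible.*

*Proof.* (a) Let $\Gamma_n$ be a one-player path with $n\ge1$ edges, distinct choices, and constant payoff. Map $\Gamma_n$ onto the last $n$ edges of $\Gamma_{n+1}$. By (1), a cocone would send the root of $\Gamma_1$ to a node of stage at least $n-1$ for every $n$. So there is no cocone.

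(b) For $1\le\alpha<\omega_1$, let $\Gamma_\alpha$ have one player, one decision node, and one terminal node for each $\xi<\alpha$. Let utility be strictly increasing in $\xi$, which is possible because $\alpha$ is countable. The form inclusions are **NCG** morphisms.

Suppose this chain has a colimit $\Gamma$ in $\mathbf K$. Let $i$ be the image of the player, and let $t_\xi$ be the image of terminal node $\xi$. Fix $\eta<\omega_1$. There is a cocone into $\Delta_{01}$ which sends node $\xi$ to the node of utility 1 iff $\xi>\eta$. It induces $h:\Gamma\to\Delta_{01}$.

Each $h(t_\xi)$ is terminal. So $t_\xi$ is terminal, and the play $Z_\xi$ ending there belongs to $\mathcal Z^h$. Now (3) implies $U_i(Z_\eta)<U_i(Z_\xi)$ for $\xi>\eta$. Since $\eta$ was arbitrary, there is a strictly increasing $\omega_1$-sequence of reals, which is impossible. ∎

### 3.2. Longer diagrams

**Proposition 3.2.** ***NCF** and **PrefG** have $\aleph_1$-directed colimits, and the forgetful functor $\mathbf{PrefG}\to\mathbf{NCF}$ preserves them.* (Lemma A.1 and Proof B.3.)

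Thus an $\aleph_1$-directed diagram of games has a colimit as a preference game. Along the diagram, strict preferences can turn into indifferences, and terminal nodes can turn into decision nodes. The next result shows that, on a small form, all these changes are complete at a single index.

**Proposition 3.3.** *Let $\lambda$ be uncountable. Let $(\Gamma_d)$ be a $\lambda$-directed diagram in **NCG**, and let $\Gamma$ be its **PrefG** colimit, with form $\Phi$. Let $f:\Psi\to\Phi$ be a form morphism with $\Psi$ $\lambda$-small. Then there are an index $e$ and a form morphism $f_e:\Psi\to\Phi_e$ such that*

*(a) $g_ef_e=f$ and $\mathcal Z^{f_e}=\mathcal Z^f$, and*

*(b) for every player $i$ of $\Psi$ and all $Z^1,Z^2\in\mathcal Z^f$,*
$$f_*Z^1\precsim_{f(i)}f_*Z^2\iff U_{e,f_e(i)}(f_{e*}Z^1)\le U_{e,f_e(i)}(f_{e*}Z^2).$$

*Here $U_{e,j}$ is the utility function of player $j$ in $\Gamma_e$.* (Proof B.4.)

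### 3.3. Ordinal utility

**Theorem 3.4.** ***NCG** is $\lambda$-accessible iff $\lambda\ge\aleph_2$. For such $\lambda$, a game is $\lambda$-presentable iff it is $\lambda$-small.*

*Proof.* Proposition 3.1 excludes $\aleph_0$ and $\aleph_1$. Suppose $\lambda\ge\aleph_2$, and let $\Gamma$ be the **PrefG** colimit of a $\lambda$-directed diagram in **NCG**.

Take a player $i$ of $\Gamma$ and a set of at most $\aleph_1$ plays. By Proposition 2.1(a), they lie in a $\lambda$-small part. Proposition 3.3, applied to the inclusion of this part, gives a real-valued representation of $\precsim_i$ on these plays. So Lemma B.5 gives a real-valued representation of $\precsim_i$ on all of $\mathcal Z$. With such utilities, $\Gamma$ is the colimit in **NCG**, because $\mathbf{NCG}\to\mathbf{PrefG}$ is full and faithful.

Next let $f$ be a morphism from a $\lambda$-small game into $\Gamma$. By Proposition 3.3, condition (3) for $f$ implies condition (3) for $f_e$. So $f$ factors through a leg. Lemma B.2 completes the proof. ∎

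### 3.4. Other payoff styles

**Theorem 3.5.** *(a) Each of **NCF** and **AffG** is $\lambda$-accessible iff $\lambda\ge\aleph_1$.*

*(b) **PrefG** is $\lambda$-accessible iff $\mu^{\aleph_0}<\lambda$ for every cardinal $\mu<\lambda$.*

*Whenever one of these categories is $\lambda$-accessible, its $\lambda$-presentable objects are its $\lambda$-small objects.* (Proofs B.6 and B.7.)

**Corollary 3.6.** *(a) No two of **AffG**, **NCG**, and **PrefG** are equivalent.*

*(b) The least cardinals at which **NCG** and **PrefG** are accessible coincide iff the continuum hypothesis holds.*

*Proof.* (a) Only **AffG** is $\aleph_1$-accessible. **NCG** is $\aleph_{\omega+1}$-accessible, while **PrefG** is not because $\aleph_\omega^{\aleph_0}>\aleph_\omega$. (b) The two cardinals are $\aleph_2$ and $(2^{\aleph_0})^+$. ∎

## 4. Some Full Subcategories

### 4.1. Continuous games and Borel games

Give $\mathcal Z$ the topology with basis $\{Z\mid t\in Z\}$, $t\in T$. In any space, the *Borel sets* are the members of the $\sigma$-algebra generated by the open sets.

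Call a game *continuous* iff each player's weak upper and lower contour sets are closed. Call it *Borel* iff each $U_i$ is Borel measurable. Let $\mathbf{NCG}_c$ and $\mathbf{NCG}_b$ be the corresponding full subcategories.

Both properties depend only on preferences. For the second, note that if $U$ and $U'$ represent the same preorder, then $\{U'>r\}$ is the $U$-preimage of an interval. A continuous game is Borel, since $\{U_i>r\}$ is a countable union of weak upper contour sets. Both properties pass to parts, since the plays of a part carry the subspace topology. Games with one decision node have discrete play spaces and so are continuous.

**Theorem 4.1.** *$\mathbf{NCG}_c$ is $\lambda$-accessible iff $\lambda\ge\aleph_2$.* (Proof C.1.)

### 4.2. Borel reflection

For a set $W$, give $W^\omega$ the product of discrete topologies. *Borel reflection at $\lambda$* is the following statement.

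> **BR($\lambda$).** For every set $W$ and every $A\subseteq W^\omega$, if $A\cap Y^\omega$ is Borel for every $Y\subseteq W$ with $|Y|<\lambda$, then $A$ is Borel.

Since $Y^\omega$ is closed in $W^\omega$, it does not matter in which of the two spaces $A\cap Y^\omega$ is required to be Borel. Clearly BR($\lambda$) implies BR($\lambda'$) for $\lambda'\ge\lambda$.

**Theorem 4.2.** *$\mathbf{NCG}_b$ is $\lambda$-accessible iff BR($\lambda$) holds.* (Proof C.2.)

The forward direction needs more than a diagram of Borel games whose **NCG** colimit is not Borel. Such a diagram can have a different colimit within $\mathbf{NCG}_b$. The proof uses these other colimits to show that, if BR($\lambda$) fails for an uncountable $\lambda$, then no Borel game with more than one play is $\lambda$-presentable.

Two definitions prepare for the next result. Let $\kappa$ be regular and uncountable. A *nonreflecting set* in $\kappa$ will mean a stationary set $S\subseteq\kappa$ of ordinals of cofinality $\omega$ such that $S\cap\alpha$ is nonstationary in $\alpha$ whenever $\alpha<\kappa$ has uncountable cofinality. The nonzero countable limit ordinals form such a set in $\omega_1$.

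Also, let **GS** be the statement that $\omega_2$ is generically supercompact by $\sigma$-closed forcing. That is, for every cardinal $\theta$, some $\sigma$-closed forcing adds an elementary embedding $j:V\to M$ into a transitive class, with critical point $\omega_2^V$, with $j(\omega_2^V)>\theta$, and with $j[\theta]\in M$. GS holds after a supercompact cardinal is Lévy-collapsed to become $\aleph_2$ (see König 2004).

**Proposition 4.3.** *(a) If some regular uncountable $\kappa\ge\lambda$ has a nonreflecting set, then BR($\lambda$) fails. In particular, BR($\aleph_0$) and BR($\aleph_1$) fail.*

*(b) If $\kappa$ is strongly compact, then BR($\kappa$) holds.*

*(c) GS implies BR($\aleph_2$).* (Proof D.2.)

**Corollary 4.4.** *(a) If $V=L$, then $\mathbf{NCG}_b$ is not accessible.*

*(b) If $\kappa$ is strongly compact, then $\mathbf{NCG}_b$ is $\lambda$-accessible for all regular $\lambda\ge\kappa$.*

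*(c) If a supercompact cardinal is consistent, then it is consistent that $\mathbf{NCG}_b$ is $\lambda$-accessible exactly for the regular $\lambda\ge\aleph_2$.*

*(d) If $\mathbf{NCG}_b$ is accessible, then the axiom of determinacy holds in $L(\mathbb R)$. In particular, projective determinacy holds.*

*Proof.* Parts (b) and (c) follow from Theorem 4.2 and Proposition 4.3.

For an uncountable cardinal $\mu$, Jensen's principle $\square_\mu$ implies that $\mu^+$ has a nonreflecting set. So if $\mathbf{NCG}_b$ is $\lambda$-accessible, then $\square_\mu$ fails for all $\mu\ge\lambda$. Part (a) follows because $V=L$ implies $\square_\mu$ for all uncountable $\mu$ (Jensen 1972; see also Jech 2003).

Part (d) follows from the main theorem of Steel 2005. It states that if $\square_\mu$ fails at a singular strong limit cardinal $\mu$, then the axiom of determinacy holds in $L(\mathbb R)$. ∎

The exact consistency strength of the accessibility of $\mathbf{NCG}_b$ is not determined here.

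### 4.3. No-absentmindedness and perfect-information

A form has *perfect-information* iff no choice is feasible at two distinct nodes. It has *no-absentmindedness* iff no choice is feasible at two nodes of which one strictly precedes the other. These agree with the definitions in SG Section 4.2.

**Proposition 4.5.** *Theorems 3.4, 3.5, 4.1, and 4.2, and their corollaries, remain true if all the categories are restricted to perfect-information. The same holds for no-absentmindedness.*

*Proof.* Both properties pass to parts. They also pass to the colimits of Lemma A.1, because a violation involves finitely many edges and so lifts to some index. Hence the positive arguments apply within the restricted categories.

In the negative arguments (Proposition 3.1 and Proofs B.7 and C.2), each constructed form either has perfect-information, or is a given form, or is obtained from a given form by merging players and adding singleton information sets. So these arguments also stay within the restricted categories. ∎

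In particular, SG's categories **CsqG** of choice-sequence games and **CsetG** of choice-set games are $\lambda$-accessible iff $\lambda\ge\aleph_2$. This follows from the equivalences in SG Corollaries 4.6, 4.7, and 4.9.

## Appendix A. For NCF

In Lemmas A.1–A.3, $\lambda$ is uncountable and $(\Phi_d,g_{de})$ is a $\lambda$-directed diagram of forms. Let $I$, $T$, and $C$ be the colimits in **Set** of the players, nodes, and choices, with legs $g_d$. Give them the induced owner function, and let the edges be the images of edges. Call the result $\Phi$.

The usual *lifting principle* for directed colimits of sets applies. Any family of fewer than $\lambda$ elements of $\Phi$ has lifts at a common index. Any fewer than $\lambda$ equalities, edges, and ownerships among these elements hold among the images of the lifts at some later index.

**Lemma A.1.** *$\Phi$ is a form, and it is the colimit in **NCF**.*

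*Proof.* Each instance of [A1], [A3], or [A4] involves finitely many elements. Lift them, apply the axiom at that index, and map forward. Also, $\Phi$ clearly has an edge.

To find the root, fix $d_0$. For $e\ge d_0$, let $n_e$ be the stage of $g_{d_0e}(t^o_{d_0})$. By (1), for $e'\ge e\ge d_0$,
$$n_{e'}=n_e+k_{e'}(g_{ee'}(t^o_e)).$$
So $n_e$ is weakly increasing in $e$. It is bounded, because countably many indices have an upper bound. Let it attain its maximum at $d_1$. Then $g_{d_1e}(t^o_{d_1})=t^o_e$ for all $e\ge d_1$.

Put $t^o=g_{d_1}(t^o_{d_1})$. Every node lifts to some $e\ge d_1$, and so is reached from $t^o$. An edge ending at $t^o$ would lift to an edge ending at some $t^o_e$, which is impossible. Thus [A2] holds.

Finally, a cocone induces unique functions on $I$, $T$, and $C$, and these preserve edges and owners. ∎

Let $\mathcal E_d=\mathcal Z^{g_d}$. By (2), $g_{de*}$ is defined on all of $\mathcal E_d$ and maps it into $\mathcal E_e$.

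**Lemma A.2.** *The maps $g_{d*}:\mathcal E_d\to\mathcal Z$ exhibit $\mathcal Z$ as the colimit of the sets $\mathcal E_d$.*

*Proof.* Take $Z\in\mathcal Z$. It is countable, so it lifts to a path in some $\Phi_d$. If $Z$ is finite, the last node of this path is terminal because its image is terminal. So extending the path back to the root gives a play $Y\in\mathcal E_d$ with $g_{d*}Y=Z$.

Now suppose $Y,Y'\in\mathcal E_d$ and $g_{d*}Y=g_{d*}Y'$. By (1), the two plays have the same length, and their nodes of equal stage have equal images. These countably many equalities hold at some $e\ge d$. Hence $g_{de*}Y=g_{de*}Y'$. ∎

**Lemma A.3.** *Let $\Psi$ be a $\lambda$-small form.*

*(a) Every morphism $f:\Psi\to\Phi$ equals $g_df_d$ for some $d$ and some morphism $f_d:\Psi\to\Phi_d$. These can be chosen so that $f_e=g_{de}f_d$ satisfies $\mathcal Z^{f_e}=\mathcal Z^f$ for all $e\ge d$.*

*(b) Two morphisms $\Psi\to\Phi_d$ that agree after $g_d$ agree after some $g_{de}$.*

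*Proof.* Part (b) and the first sentence of (a) follow from the lifting principle. By (2), $\mathcal Z^f\subseteq\mathcal Z^{f_e}$.

A play outside $\mathcal Z^f$ ends at a node $t$ for which $f(t)$ is a decision node. Lifting an edge out of $f(t)$ shows that $f_e(t)$ is a decision node from some index on. There are fewer than $\lambda$ such $t$. Replace $d$ by an upper bound of these indices. ∎

**Lemma A.4.** *(a) For any form, let $\varepsilon:\mathcal Z\to T^\omega$ list the nodes of a play in order, repeating the last node of a finite play forever. Then $\varepsilon$ is a homeomorphism onto a closed set. In particular, $\mathcal Z$ is metrizable.*

*(b) For any morphism $f$, the map $f_*$ is continuous on $\mathcal Z^f$.*

*Proof.* (a) The image of $\varepsilon$ is defined by $x_0=t^o$ and by conditions on the pairs $(x_n,x_{n+1})$. So it is closed. The basic set $\{Z\mid t\in Z\}$ corresponds to the condition $x_{k(t)}=t$. Conversely, the plays whose sequences begin with $(x_0,\dots,x_n)$ form either the empty set or the basic set of $x_n$.

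(b) The preimage of the basic set of $t'$ is all of $\mathcal Z^f$ if $t'$ precedes $f(t^o)$. Otherwise it is the union of the sets $\{Z\in\mathcal Z^f\mid t\in Z\}$ with $f(t)=t'$. ∎

## Appendix B. For NCG, AffG, and PrefG

### Parts

**Proof B.1** (for Proposition 2.1). (a) Start with the given set and the root, and repeat the following step $\omega$ times. Add the predecessors of each node present. Add one immediate successor of each decision node present. For each choice $c$ labelling an edge between nodes present, add $o(c)$, and add $t\otimes c$ for each node $t$ present at which $c$ is feasible. The union is a part. Its size is at most the larger of $\aleph_0$ and the size of the given set.

(b) Every countable set of nodes and players lies in one member of the family. So every edge lies in a member, and a cocone glues to a unique form morphism $h$ out of $\Gamma$.

Also, any one player and three plays lie in a common member. A play of that member is end-preserved by $h$ iff it is end-preserved by the restriction of $h$. Condition (3) concerns two plays at a time, and a function on a set of reals is affine iff it is affine on every three-point subset. So $h$ is a morphism in the category concerned. ∎

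**Lemma B.2.** *Let $\lambda$ be uncountable. Let $\mathbf K$ be a full subcategory of **NCF**, **AffG**, **NCG**, or **PrefG** that is closed under parts. Suppose that*

*[1] $\mathbf K$ has $\lambda$-directed colimits, preserved by the forgetful functor to **NCF**, and*

*[2] every morphism from a $\lambda$-small object into such a colimit factors through a leg.*

*Then $\mathbf K$ is $\lambda$-accessible, and its $\lambda$-presentable objects are its $\lambda$-small objects.*

*Proof.* By [1], [2], and Lemma A.3(b), the $\lambda$-small objects are $\lambda$-presentable. Up to isomorphism they form a set. By Proposition 2.1, every object is a $\lambda$-directed colimit of them.

Conversely, the identity of a $\lambda$-presentable object factors through the inclusion of a $\lambda$-small part. That inclusion is then surjective. ∎

### Preferences and ordinal utility

**Proof B.3** (for Proposition 3.2). Take an $\aleph_1$-directed diagram in **PrefG**, and let $\Phi$ be the colimit of its forms. Define $Z^1\precsim_iZ^2$ iff, at some index $d$, there are lifts $j\in I_d$ and $Y^1,Y^2\in\mathcal E_d$ with $Y^1\precsim_{d,j}Y^2$.

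By (3), such a comparison persists at all later indices. By Lemma A.2, lifts exist, and any two systems of lifts eventually agree. Therefore, for *any* $j\in I_d$ and $Y^1,Y^2\in\mathcal E_d$,
$$g_{d*}Y^1\precsim_{g_d(j)}g_{d*}Y^2\iff(\exists e\ge d)\ \ g_{de*}Y^1\precsim_{e,g_{de}(j)}g_{de*}Y^2.\tag{4}$$
Totality and transitivity follow by passing to a common index. The legs satisfy (3) by definition.

Let $(h_d)$ be a cocone, and let $h$ be the induced form morphism. Suppose $Z^1\precsim_iZ^2$ with $Z^1,Z^2\in\mathcal Z^h$. Choose lifts $Y^1\precsim_{d,j}Y^2$ in $\mathcal E_d$. By (2), they belong to $\mathcal Z^{h_d}$. So (3) for $h_d$ gives $h_*Z^1\precsim'_{h(i)}h_*Z^2$. ∎

**Proof B.4** (for Proposition 3.3). Choose $d$ and $(f_e)_{e\ge d}$ as in Lemma A.3(a). Then (a) holds for every $e\ge d$, and $f_{e*}$ maps $\mathcal Z^f$ into $\mathcal E_e$ by (2).

Fix a player $i$ of $\Psi$. On $\mathcal Z^f$, define $u_e=U_{e,f_e(i)}\circ f_{e*}$, and let $Z^1\precsim Z^2$ mean $f_*Z^1\precsim_{f(i)}f_*Z^2$. By (3), an inequality $u_e(Z^1)\le u_e(Z^2)$ persists at all later indices. By (4),
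$$Z^1\precsim Z^2\iff(\exists e\ge d)\ u_e(Z^1)\le u_e(Z^2).\tag{5}$$

*Claim 1: If $Z^2$ is strictly preferred to $Z^1$ under $\precsim$, then $u_e(Z^1)<u_e(Z^2)$ for all $e\ge d$.* Otherwise (5) would give $Z^2\precsim Z^1$.

Call an indifference class of $\precsim$ *wide* iff $u_d$ is not constant on it.

*Claim 2: There are only countably many wide classes.* For a wide class $K$, the open interval $(\inf u_d(K),\sup u_d(K))$ is nonempty. By Claim 1, different classes give disjoint intervals.

*Claim 3: There is $e_i\ge d$ such that, for all $e\ge e_i$, the function $u_e$ is constant on every indifference class.* For each wide class $K$, choose a countable $K_0\subseteq K$ such that every value in $u_d(K)$ lies weakly between two values in $u_d(K_0)$.

By Claim 2, there are only countably many ordered pairs of plays that belong to a common $K_0$. By (5), the inequality for each such pair holds at some index. Let $e_i$ be an upper bound of $d$ and these indices.

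Take $e\ge e_i$. Then $u_e$ is constant on each $K_0$. Since inequalities at $d$ persist, $u_e$ is constant on each wide class $K$. For the same reason, it is constant on each class that is not wide.

*Conclusion.* By Claims 1 and 3, $u_e$ represents $\precsim$ for all $e\ge e_i$. There are fewer than $\lambda$ players, so some $e$ lies above every $e_i$. ∎

**Lemma B.5.** *A total preorder has a real-valued representation if its restriction to every set of size at most $\aleph_1$ has one.*

*Proof.* By choosing one point from each indifference class, assume the preorder is a linear order.

First suppose that a countable set $\{q_n\}$ meets every closed interval $[x,y]$ with $x<y$. Then
$$u(x)=\sum_{q_n<x}2^{-n}+\sum_{q_n\le x}2^{-n}$$
is strictly increasing. (This is the classical criterion; see Debreu 1954.)

Otherwise, recursively choose $x_\alpha<y_\alpha$ for $\alpha<\omega_1$ so that $[x_\alpha,y_\alpha]$ contains no previously chosen endpoint. By assumption, some real-valued $u$ is strictly increasing on the set of all these endpoints. Uncountably many of the intervals $(u(x_\alpha),u(y_\alpha))$ contain the same rational.

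For $\alpha<\beta$ among these indices, $x_\alpha<y_\beta$. Since $x_\alpha\notin[x_\beta,y_\beta]$, it follows that $x_\alpha<x_\beta$. This gives a strictly increasing $\omega_1$-sequence of reals, which is impossible. ∎

### Other payoff styles

**Proof B.6** (for Theorem 3.5(a)). Proposition 3.1(a) excludes $\aleph_0$. Let $\lambda$ be uncountable. The result for **NCF** follows from Lemmas A.1, A.3, and B.2. Now take a $\lambda$-directed diagram in **AffG**, and let $\Gamma$ be its **PrefG** colimit.

*Claim 1: Each $\precsim_i$ has a representation $U_i$ such that, whenever $g_d(j)=i$, there are $a\ge0$ and $b$ with $U_i\circ g_{d*}=aU_{d,j}+b$ on $\mathcal E_d$.*

If $i$ is indifferent among all plays, take $U_i=0$. Otherwise fix plays $Z^0,Z^1$ with $Z^1$ strictly preferred. Lift $i,Z^0,Z^1$ to an index $d_0$, and let $j_e,Y^0_e,Y^1_e$ be the images of these lifts at $e\ge d_0$.

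By (4), $U_{e,j_e}(Y^0_e)<U_{e,j_e}(Y^1_e)$. Let $v_e:\mathcal E_e\to\mathbb R$ be the positive affine transform of $U_{e,j_e}$ with $v_e(Y^0_e)=0$ and $v_e(Y^1_e)=1$. For $e'\ge e$, the function $v_{e'}\circ g_{ee'*}$ is obtained from $v_e$ by an affine map which fixes 0 and 1. So it equals $v_e$.

By Lemma A.2, the $v_e$ glue to a function $U_i$ on $\mathcal Z$. By (4), it represents $\precsim_i$. If $g_d(j)=i$, choose $e\ge d,d_0$ with $g_{de}(j)=j_e$. Then $U_i\circ g_{d*}=v_e\circ g_{de*}$, which has the required form.

*Claim 2: With these utilities, $\Gamma$ is the colimit in **AffG**.*

The legs are **AffG** morphisms by Claim 1. An **AffG** cocone $(h_d)$ into $\Gamma'$ induces a unique **NCG** morphism $h$.

Take a player $i$ and three plays in $\mathcal Z^h$ with distinct $U_i$-values. Lift them to $j\in I_d$ and to three plays in $\mathcal E_d$, which belong to $\mathcal Z^{h_d}$ by (2). On these lifts, both $U_i\circ g_{d*}$ and $U'_{h(i)}\circ h_{d*}$ are affine in $U_{d,j}$, and the first has nonzero slope. So the utility transformation of $h$ is affine on every three-point set. Hence it is affine.

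*Claim 3: An **AffG** morphism $f$ from a $\lambda$-small game $\Gamma^\circ$ into $\Gamma$ factors through a leg.*

Take $f_e$ from Proposition 3.3, and fix a player $i$ of $\Gamma^\circ$. The functions $u=U_{f(i)}\circ f_*$ and $u_e=U_{e,f_e(i)}\circ f_{e*}$ represent the same preorder on $\mathcal Z^f=\mathcal Z^{f_e}$. By Claim 1, $u=au_e+b$ with $a\ge0$.

If $u$ is constant, so is $u_e$. Otherwise $a>0$ and $u_e=(u-b)/a$. Since $u$ is a weakly increasing affine function of $U^\circ_i$, so is $u_e$ in both cases. Thus $f_e$ is an **AffG** morphism.

*Conclusion.* Apply Lemma B.2. ∎

**Proof B.7** (for Theorem 3.5(b)). Both sides of the equivalence fail at $\aleph_0$. So let $\lambda$ be uncountable.

*Claim 1: If $\mu^{\aleph_0}<\lambda$ for all $\mu<\lambda$, then Lemma B.2 applies to **PrefG**.*

Condition [1] holds by Proposition 3.2. For [2], take a morphism $f$ from a $\lambda$-small object into a $\lambda$-directed colimit, and choose $(f_e)_{e\ge d}$ by Lemma A.3(a). The source has at most $|T|^{\aleph_0}<\lambda$ plays. So (3) has fewer than $\lambda$ instances. By (4), each instance holds for $f_e$ from some index on. At an upper bound of these indices, $f_e$ is a morphism.

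*Claim 2: An object $\Gamma$ with at least $\lambda$ plays is not $\lambda$-presentable.*

Fix a player $i$. Choose plays $A_\xi,B_\xi$ for $\xi<\lambda$, all distinct, with $A_\xi\precsim_iB_\xi$. For $\alpha<\lambda$, define an ordinal-valued function $r_\alpha$ on $\mathcal Z$ by
$$r_\alpha(B_\xi)=2\xi+1\quad\text{and}\quad r_\alpha(A_\xi)=2\xi+2\qquad(\xi\ge\alpha),$$
and by $r_\alpha=0$ elsewhere. Let $\Gamma_\alpha$ have the form of $\Gamma$, with every player ranking plays by $r_\alpha$.

For $\alpha\le\alpha'$, the function $r_{\alpha'}$ is obtained from $r_\alpha$ by sending all values up to $2\alpha'$ to 0. So the identity form morphisms make a $\lambda$-chain in **PrefG**. In its colimit all plays are indifferent. Hence the identity form morphism maps $\Gamma$ into this colimit. It does not factor through any $\Gamma_\alpha$, because $r_\alpha(A_\alpha)>r_\alpha(B_\alpha)$.

*Claim 3: If $\mu<\lambda\le\mu^{\aleph_0}$, then **PrefG** is not $\lambda$-accessible.*

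Let $\Gamma$ be a one-player perfect-information preference game on the tree $\mu^{<\omega}$. It is $\lambda$-small and has at least $\lambda$ plays. Suppose it is the colimit of a $\lambda$-directed diagram $(\Gamma_d)$.

By Proposition 3.2 and Lemma A.3(a), the identity of its form equals $g_df_d$ for some form morphism $f_d$. By (2), $f_{d*}$ is defined and injective on all plays of $\Gamma$. So $\Gamma_d$ has at least $\lambda$ plays, and Claim 2 shows it is not $\lambda$-presentable. ∎

## Appendix C. For the Subcategories

**Proof C.1** (for Theorem 4.1). Proposition 3.1 excludes $\aleph_0$ and $\aleph_1$. Let $\lambda\ge\aleph_2$. By Theorem 3.4, its proof, and Lemma B.2, it suffices to show that the **NCG** colimit of a $\lambda$-directed diagram of continuous games is continuous.

By Lemma A.4(a), closedness can be tested on sequences. Suppose $Z_n\to Z$ in the colimit and $Z^0\precsim_iZ_n$ for all $n$. These plays and the player $i$ lie in a $\lambda$-small part. Apply Proposition 3.3 to its inclusion.

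By Lemma A.4(b), $f_{e*}Z_n\to f_{e*}Z$. Since $\Gamma_e$ is continuous, player $f_e(i)$ weakly prefers $f_{e*}Z$ to $f_{e*}Z^0$. Hence $Z^0\precsim_iZ$. Lower contour sets are treated in the same way. ∎

**Proof C.2** (for Theorem 4.2). Both sides fail at $\aleph_0$, by Propositions 3.1(a) and 4.3(a). So let $\lambda$ be uncountable.

*Claim 1: BR($\lambda$) implies that $\mathbf{NCG}_b$ is $\lambda$-accessible.*

By Proposition 4.3(a), $\lambda\ge\aleph_2$. As in Proof C.1, it suffices to show that the **NCG** colimit $\Gamma$ of a $\lambda$-directed diagram of Borel games is Borel. Fix a player $i$ and a real $r$. Let $A=\varepsilon(\{U_i>r\})\subseteq T^\omega$, with $\varepsilon$ as in Lemma A.4(a).

Take $Y\subseteq T$ with $|Y|<\lambda$. Choose a $\lambda$-small part containing $i$ whose node set $T_0$ includes $Y$. By Proposition 3.3, the preference of $i$ on this part is represented by $U_{e,f_e(i)}\circ f_{e*}$. This function is Borel by Lemma A.4(b). So $U_i$ is Borel on the plays of the part.

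Those are exactly the plays included in $T_0$. Hence Lemma A.4(a) shows that $A\cap T_0^\omega$ is Borel, and so $A\cap Y^\omega$ is Borel. By BR($\lambda$), $A$ is Borel. Thus $\{U_i>r\}$ is Borel.

For the remaining claims, suppose BR($\lambda$) fails. Let $A\subseteq W^\omega$ be a non-Borel set such that $A\cap Y^\omega$ is Borel whenever $|Y|<\lambda$.

*Claim 2: A Borel game $\Gamma$ with more than one play is not $\lambda$-presentable in $\mathbf{NCG}_b$.*

Choose a player $i$ and distinct plays with $U_i(Z^1)\ge U_i(Z^2)$. Build a one-player game $\Gamma_W$ whose root has two new choices. The first leads to a copy of the nodes and edges of $\Gamma$. The second leads to the tree $W^{<\omega}$, with a separate new choice on every edge. The play space is the topological sum of $\mathcal Z$ and $W^\omega$. Let utility be 1 on $\{Z^2\}\cup A$ and 0 elsewhere.

For nonempty $Y\subseteq W$ with $|Y|<\lambda$, let $\Gamma_Y$ be the part obtained by replacing $W^{<\omega}$ with $Y^{<\omega}$. Each $\Gamma_Y$ is Borel. These parts form a $\lambda$-directed diagram, whose **NCG** colimit is $\Gamma_W$ by Proposition 2.1(b).

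Let $\Gamma^0$ have the form of $\Gamma_W$ and utility identically 0. The form inclusions make a cocone from the $\Gamma_Y$ into $\Gamma^0$. This cocone is the colimit in $\mathbf{NCG}_b$.

To see this, take any cocone into a Borel game $\Gamma'$. It induces a unique form morphism $h$, which is a game morphism $\Gamma_W\to\Gamma'$. Let $\beta$ be its utility transformation, and let $U'$ be the utility of the image player. All plays in $W^\omega$ are end-preserved, and on them
$$\beta\circ\mathbf 1_A=U'\circ h_*.$$
The right side is Borel and $A$ is not. So $\beta(0)=\beta(1)$. Hence $U'\circ h_*$ is constant on all of $\mathcal Z^h$, and $h$ is a game morphism $\Gamma^0\to\Gamma'$, as required.

Finally, map $\Gamma$ onto its copy, sending all players to the single player. This is a morphism $\Gamma\to\Gamma^0$, because the target utility is constant. A factorization through $\Gamma_Y$ would have to be the same map on nodes. It would send $Z^1$ and $Z^2$ to plays with utilities 0 and 1, contrary to (3).

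*Claim 3: $\Delta_{00}$ is not a colimit in $\mathbf{NCG}_b$ of games that each have one play.*

Suppose it were, with legs $g_d$. Every form morphism out of a one-play game satisfies (3). So the same form morphisms $g_d$ make a cocone into $\Delta_{01}$. This induces $h:\Delta_{00}\to\Delta_{01}$.

Let $m:\Delta_{01}\to\Delta_{00}$ be the identity on forms. Then $mhg_d=g_d$ for all $d$, so $mh$ is the identity. Hence $h$ is the identity on forms, which violates (3).

*Conclusion.* Claims 2 and 3 show that $\mathbf{NCG}_b$ is not $\lambda$-accessible when BR($\lambda$) fails. ∎

## Appendix D. For Borel Reflection

For $\chi:W^{<\omega}\to\omega$, define $\hat\chi:W^\omega\to\omega^\omega$ by $\hat\chi(x)=(\chi(x{\restriction}n))_{n<\omega}$.

**Lemma D.1.** *A set $A\subseteq W^\omega$ is Borel iff $A=\hat\chi^{-1}(B)$ for some $\chi$ and some Borel $B\subseteq\omega^\omega$.*

*Proof.* Each $\hat\chi$ is continuous, which gives one direction.

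Conversely, a Borel set $A$ belongs to the $\sigma$-algebra generated by countably many open sets $O_m$. Let $\chi(s)$ code the finite set of those $m\le|s|$ for which every infinite extension of $s$ lies in $O_m$. Then $x\in O_m$ iff $m$ belongs to the set coded by some $\chi(x{\restriction}n)$. So each $O_m$ is the $\hat\chi$-preimage of an open set. The preimages of Borel sets form a $\sigma$-algebra, which therefore contains $A$. ∎

**Proof D.2** (for Proposition 4.3).

*(a).* Let $S$ be a nonreflecting set in $\kappa$. For each $\delta\in S$, choose a strictly increasing $\eta_\delta\in\kappa^\omega$ with supremum $\delta$. Let $A=\{\eta_\delta\mid\delta\in S\}$.

*Claim 1: For all $\beta<\alpha<\kappa$, one can assign to each $\delta\in S\cap(\beta,\alpha]$ a term of $\eta_\delta$ above $\beta$, so that different $\delta$ receive different ordinals.*

Use induction on $\alpha$. The successor step is immediate, since $S$ contains no successor ordinal.

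For limit $\alpha$, choose a strictly increasing, continuous, cofinal sequence $(\alpha_\xi)_{\xi<\mathrm{cf}\,\alpha}$ with $\alpha_0=\beta$ and with $\alpha_\xi\notin S$ at every nonzero limit $\xi$. This is trivial if $\mathrm{cf}\,\alpha=\omega$, and otherwise it is possible because $S\cap\alpha$ is nonstationary. If $\alpha\in S$, let $\alpha_1,\alpha_2,\dots$ be the terms of $\eta_\alpha$ above $\beta$.

The intervals $(\alpha_\xi,\alpha_{\xi+1}]$ cover $S\cap(\beta,\alpha)$. Apply the inductive hypothesis to each. The assigned ordinals lie in the disjoint open intervals $(\alpha_\xi,\alpha_{\xi+1})$. If $\alpha\in S$, assign it the unused ordinal $\alpha_1$.

*Claim 2: $A\cap Y^\omega$ is Borel whenever $Y\subseteq\kappa$ and $|Y|<\kappa$.*

Choose $0<\alpha<\kappa$ with $Y\subseteq\alpha$. It suffices to show that $\{\eta_\delta\mid\delta\in S,\ \delta\le\alpha\}$ is Borel.

Apply Claim 1 with $\beta=0$, and let $n(\delta)$ be the position of the assigned term. For fixed $n$, the sequences $\eta_\delta$ with $n(\delta)=n$ have distinct $n$th terms. So they form a closed set. The set in question is the union of these countably many closed sets.

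*Claim 3: $A$ is not Borel.*

Suppose it is. Every Borel subset of $\omega^\omega$ is the projection of a closed subset of $\omega^\omega\times\omega^\omega$ (Kechris 1995, Section 14). So by Lemma D.1, $A$ is the projection of a closed set $K\subseteq\kappa^\omega\times\omega^\omega$. Choose $w_\delta$ with $(\eta_\delta,w_\delta)\in K$.

Call a pair $(s,v)$ of finite sequences of equal length *good* iff, for stationarily many $\delta\in S$, the pair $(\eta_\delta,w_\delta)$ extends $(s,v)$. The empty pair is good.

For any $\gamma<\kappa$, a good pair has a good proper extension whose first component ends above $\gamma$. Indeed, the nonstationary ideal is countably complete. So there is one $n>|s|$ with $\eta_\delta(n-1)>\gamma$ for stationarily many of the relevant $\delta$. By $n$ applications of Fodor's lemma, and countable completeness again, $(\eta_\delta{\restriction}n,w_\delta{\restriction}n)$ is constant on a stationary subset of these.

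Some two good pairs have incomparable first components. Otherwise all first components would be initial segments of one sequence, whose terms would be bounded in $\kappa$.

Extend these two pairs alternately, each time making the first component end above all terms of the other first component. The two limits belong to $K$, because $K$ is closed. Their first components are distinct members of $A$ with the same supremum. This contradicts the definition of $A$.

Since $\lambda\le\kappa$, Claims 2 and 3 show that BR($\lambda$) fails.

*(b).* Suppose $A\cap Y^\omega$ is Borel for every $Y\subseteq W$ with $|Y|<\kappa$. Strong compactness gives a $\kappa$-complete ultrafilter on these sets $Y$ which is *fine*, meaning that each $w\in W$ belongs to almost every $Y$ (Jech 2003, Chapter 20).

For each $Y$, choose $\chi_Y$ and $B_Y$ for $A\cap Y^\omega$ by Lemma D.1. There are only $2^{\aleph_0}<\kappa$ Borel subsets of $\omega^\omega$. So $B_Y$ equals a fixed $B$ for almost every $Y$. For $s\in W^{<\omega}$, let $\chi(s)$ be the value that $\chi_Y(s)$ takes for almost every $Y$.

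Take $x\in W^\omega$. By countable completeness, some $Y$ satisfies $x\in Y^\omega$, $B_Y=B$, and $\hat\chi_Y(x)=\hat\chi(x)$. Hence $x\in A$ iff $\hat\chi(x)\in B$. So $A$ is Borel.

*(c).* It suffices to consider a set $A\subseteq\theta^\omega$, for a cardinal $\theta$, such that $A\cap Y^\omega$ is Borel whenever $|Y|\le\aleph_1$. Let $\mathbb P$ be a $\sigma$-closed forcing that adds $j:V\to M$ as in GS.

*Claim 4: In the extension, $A=\hat\chi^{-1}(B)$ for some $\chi:\theta^{<\omega}\to\omega$ and some Borel set $B\subseteq\omega^\omega$ from $V$.*

The set $Y=j[\theta]\subseteq j(\theta)$ belongs to $M$ and has order type $\theta<\omega_2^M$. So it has size at most $\aleph_1$ in $M$. By elementarity and Lemma D.1, $M$ contains a function $\chi_0:Y^{<\omega}\to\omega$ and a Borel code which together describe $j(A)\cap Y^\omega$ in $M$.

The forcing adds no countable sequences of ordinals. So the code belongs to $V$. Being a Borel code, and membership in the coded set, are absolute (Jech 2003, Chapter 25). Let $B$ be the set it codes in $V$.

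Put $\chi(s)=\chi_0(j\circ s)$. Each $x\in\theta^\omega$ belongs to $V$, and $j(x)=j\circ x$ belongs to $M\cap Y^\omega$. Hence
$$x\in A\iff j\circ x\in j(A)\iff\hat\chi_0(j\circ x)\in B\iff\hat\chi(x)\in B.$$

*Claim 5: $A$ is Borel in $V$.*

By Claim 4, fix $B$, a name $\dot\chi$, and a condition $p$ forcing that $\dot\chi$ and $B$ describe $A$. Working in $V$, choose conditions $p_s\le p$ for $s\in\theta^{<\omega}$, by recursion on length. Require that $p_s$ lie below $p_{s'}$ for each initial segment $s'$ of $s$, and that $p_s$ decide $\dot\chi(s)$. Call the decided value $\psi(s)$.

Take $x\in\theta^\omega$. By $\sigma$-closure, the conditions $p_{x\restriction n}$ have a lower bound. That bound forces $\dot\chi(x{\restriction}n)=\psi(x{\restriction}n)$ for all $n$. Hence $x\in A$ iff $\hat\psi(x)\in B$. By Lemma D.1, $A$ is Borel. ∎
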